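# When Joint Training of an Actor and a Critic Has No Bad Local Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent reflection trains a critic to write feedback and an actor to use it. When the critic knows something the actor does not, the two must agree on a code, and training can stall in a poor one. We give conditions that rule this out.

For finite tasks and unrestricted policies, every second-order stationary point of the KL-regularized joint objective nearly matches every $b$-bit protocol whose answers the reference actor covers. This requires a small KL coefficient for the critic and enough entropy in its reference feedback. With exact expectations, a damped iteration of DPSDP reaches such a point from almost every initialization. For one-way protocols, constant coverage, small constant error, and coefficients fixed before the task is known, $\Theta(2^b)$ bits of feedback are necessary and sufficient.

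For log-linear agents and bilinear rewards, we also obtain a polynomial sample bound. It applies to noisy REINFORCE with polynomially long feedback, weight decay, a barrier and best-of-$N$ decoding, and it covers every finite common-payoff signaling game. Under single-policy state coverage, both guarantees extend to multi-turn refinement: the first if the critic sees the state, the second if the $Q$-functions are bilinear.

## 1 Introduction

A language model can spend test-time computation on revising its answer in response to criticism. Yuan and Xie (2025) train both sides of this exchange with DPSDP (Direct Policy Search by Dynamic Programming). They argue for a large feedback space and for training the two agents together. They also find that extra turns help little unless both agents first receive supervised training.

Their theorem does not address these points. In their model the actor sees everything the critic sees, so an optimal actor can ignore the feedback. A critic becomes necessary when it holds something the actor lacks, such as test results. The value of a message then depends on how the actor reads it, and the right reading depends on when the critic sends it.

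This circularity creates bad equilibria. The critic may say nothing because the actor does not listen. It may also use one message for two errors that need different repairs. General results on cooperative policy gradients guarantee only an equilibrium (Leonardos et al., 2022), and classical learning rules do reach bad ones (Pawlowitsch, 2008; Hu et al., 2011). We ask whether a large feedback space makes joint training find a good protocol, and how large it must be.

**Contribution.** We prove three main results.

1. For unrestricted policies, long feedback and a lightly regularized critic make every stable point competitive with every short, covered protocol (Theorem 1). Iterated DPSDP with exact expectations almost always converges to such a point (Theorem 2). The reference feedback may be pure noise.
2. For log-linear agents and bilinear rewards, a regularized form of REINFORCE needs polynomially many episodes to nearly match a fully informed best-of-$N$ actor (Theorems 3 and 4).
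3. The feedback length in the first result is optimal up to a constant factor, for one-way protocols with fixed coverage and accuracy (Theorem 8). With shorter feedback, every choice of KL coefficients leaves a bad local maximum in one of two explicit tasks.

Theorem 5 gives the multi-turn versions.

The mechanism is synonymy. With long feedback, the KL penalty stops the critic from committing to any one message. Suppose a message lumps together cases that need different answers. The actor can shift its reading of that message slightly, and the critic can reroute cases between that message and the others. If rerouting is cheap, the critic gains more than the actor loses, so the point is a saddle.

## 2 Problem Setup and Preliminaries

We start with one turn. A pair $(\theta,x)$ is drawn from a distribution $p$. The critic sees $\theta$ and sends feedback $m\sim\pi_c(\cdot\mid\theta)$ from a set $\mathcal M$. The actor sees $(x,m)$ and answers $a\sim\pi_a(\cdot\mid x,m)$. Both receive $r(\theta,x,a)\in[0,1]$, and $\mathcal J(\pi)$ is the expected reward.

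All sets are finite, and each $\theta$ and each $x$ has positive probability. The reference policies $\pi_c^{\rm ref},\pi_a^{\rm ref}$ have full support. For vectors indexed by answers, $\langle\cdot,\cdot\rangle$ is the sum over $a$.

**Joint objective.** For $\beta_a,\beta_c>0$, let
$$F(\pi)=\mathcal J(\pi)-\beta_a\,\mathbb E\,\mathrm{KL}(\pi_a\|\pi_a^{\rm ref})-\beta_c\,\mathbb E\,\mathrm{KL}(\pi_c\|\pi_c^{\rm ref}).$$
A *stable point* is a pair of full support at which $F$ has zero gradient and negative semidefinite Hessian on the product of simplices. Every local maximum is stable, because the KL terms have infinite slope at the boundary.

**Comparators.** A *$K$-protocol* $\pi^\star$ is a conversation with private randomness and at most $K$ transcripts $\tau$. After it, the actor answers from $\pi^\star(\cdot\mid x,\tau)$. We use only the rectangle property
$$\Pr(\tau\mid\theta,x)=f_\tau(\theta)h_\tau(x),\qquad f_\tau,h_\tau\in[0,1].$$
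The protocol is *one-way* if only the critic speaks, so that $h_\tau\equiv1$. It has *$b$ bits* if $K=2^b$.

**Decoding.** The pair $\pi^N$ uses the same critic as $\pi$. Its actor draws $N$ answers from $\pi_a^{\rm ref}$ and returns one with the largest ratio $\pi_a/\pi_a^{\rm ref}$. This needs no reward at test time.

**Cast to a Markov decision process.** With $H$ turns, the state is $s_h=(\theta_h,x_h)$. The reward and the next state depend only on $(s_h,a_h)$, so old feedback is discarded. Rewards are nonnegative and sum to at most one. We write $d_h^\pi$ for state distributions and $Q_h^\pi(s,a)$ for unregularized action values.

## 3 Iterated DPSDP

### 3.1 Algorithm Development

Define the value of an answer to the actor, and of a message to the critic, by
$$\bar r(x,m,a)=\mathbb E[r(\theta,x,a)\mid x,m],$$
$$U(\theta,m)=\mathbb E_{x\mid\theta}\big[\langle\pi_a,r\rangle-\beta_a\mathrm{KL}(\pi_a\|\pi_a^{\rm ref})\big].$$
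Maximizing $F$ over one agent at a time gives
$$\pi_a\propto\pi_a^{\rm ref}e^{\bar r/\beta_a},\qquad \pi_c\propto\pi_c^{\rm ref}e^{U/\beta_c}.\tag{1}$$
Together, these equations say that the gradient of $F$ vanishes.

DPSDP makes one update of this form per agent. With private information, updating the critic changes $\bar r$, so we iterate. We also include the actor's KL cost in $U$, so that both agents climb the same objective.

> **Algorithm 1 (Iterated DPSDP).** Start from scores $z(x,m,a)$ and repeat:
> 1. Set $\pi_a[z]\propto\pi_a^{\rm ref}e^{z/\beta_a}$.
> 2. Compute $U$ for this actor, and set $\pi_c[z]\propto\pi_c^{\rm ref}e^{U/\beta_c}$.
> 3. Compute $\bar r$ for this critic, and set $z\leftarrow(z+\bar r)/2$.

### 3.2 Algorithm Analysis

**Assumption 1 (Answer coverage).** The comparator satisfies $\pi^\star(a\mid x,\tau)\le C_{\mathcal A}\,\pi_a^{\rm ref}(a\mid x,m)$ for all $a,x,\tau,m$.

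**Assumption 2 (Long feedback).** $\pi_c^{\rm ref}(m\mid\theta)\le\frac12e^{-2/\beta_c}$ for all $m,\theta$.

Assumption 2 asks only for entropy. A string of $\lceil3/\beta_c\rceil+1$ fair bits satisfies it.

**Theorem 1.** *Under Assumption 2, let $\hat\pi$ be any stable point. Let $\pi^\star$ be any $K$-protocol satisfying Assumption 1. Put $K'=K$ if it is one-way and $K'=K^2$ otherwise. Then*
$$\mathcal J(\pi^\star)-\mathcal J(\hat\pi)\le\beta_a\log C_{\mathcal A}+\sqrt{2K'\beta_a\beta_ce^{1/\beta_a}C_{\mathcal A}},\tag{2}$$
$$\mathcal J(\pi^\star)-\mathcal J(\hat\pi^N)\le e^{-N/C_{\mathcal A}}+\sqrt{2K'\beta_a\beta_ce^{1/\beta_a}(C_{\mathcal A}+N)}.\tag{3}$$

For $\varepsilon\in(0,1)$, take $\beta_a=1$, $N=\lceil C_{\mathcal A}\log(2/\varepsilon)\rceil$ and $\beta_c=\varepsilon^2/(8eK'(C_{\mathcal A}+N))$. Then (3) is at most $\varepsilon$, with feedback of
$$O\big(K'C_{\mathcal A}\,\varepsilon^{-2}\log(2/\varepsilon)\big)\ \text{bits}.$$
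Without decoding, and for $C_{\mathcal A}\ge2$, bound (2) gives error $\varepsilon$ with $O(K'C_{\mathcal A}^{1+2/\varepsilon}/\varepsilon)$ bits.

Neither length depends on how much either agent observes, and the reward is arbitrary. The trained critic speaks once, yet it also competes with conversations in which the actor asks questions.

**Theorem 2.** *For all $\beta_a,\beta_c>0$ and Lebesgue-almost every initial $z$, Algorithm 1 with exact expectations converges to a stable point.*

So under Assumption 2, an arbitrarily small Gaussian perturbation of the reference scores is enough of a warm start for Theorem 1. All proofs are in Appendix C.

### 3.3 Practical Algorithm

Algorithm 1 stores a separate actor for each message. We now use polynomially many parameters and sampled episodes.

**Assumption 3 (Bilinear reward).** There are features $\phi(\theta),\psi(x,a)$ in the unit ball of $\mathbb R^d$ such that $r=\phi(\theta)^\top\Xi\,\psi(x,a)$. The matrix $\Xi$ is unknown and has nuclear norm at most $R$, where $R\ge1$.

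Every finite task satisfies this with one-hot features, $d=\max\{|\Theta|,|\mathcal X||\mathcal A|\}$ and $R=d^{3/2}$.

**Log-linear agents.** Given $\theta$, the critic emits $\ell$ independent tokens $m_j\in\{\pm1\}$ with means $\tanh(w_j^\top\phi(\theta))$. The reference actor ignores feedback, and the trained actor is
$$\pi_a(a\mid x,m)\propto\pi_a^{\rm ref}(a\mid x)e^{z(a)},\qquad z(a)=\sum_{j=1}^\ell m_j\,v_j^\top\psi(x,a).$$
Write $W=(w_j)$ and $V=(v_j)$, with Euclidean norms.

**Regularization.** Let $\omega$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\omega''(t)=\max\{0,1-|t-1|\}$. It is convex, with $\omega',\omega''\in[0,1]$ and $\omega(2)=1$. Define
$$\Omega=\mathbb E_{a\sim\pi_a^{\rm ref}}\,\omega\Big(\log\frac{\pi_a^{\rm ref}(a)}{\pi_a(a)}-1\Big),\qquad u=\langle\pi_a,r\rangle-\mathrm{KL}(\pi_a\|\pi_a^{\rm ref})-\Omega,$$
$$F_{\rm lin}(W,V)=\mathbb E\,u-\tfrac12\|V\|^2-\tfrac{\beta_c}2\|W\|^2.$$
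The critic's weight decay replaces its KL penalty. The barrier $\Omega$ keeps the softmax from collapsing. It vanishes at the fully informed policy
$$\pi^\circ(a\mid\theta,x)\propto\pi_a^{\rm ref}(a\mid x)e^{r(\theta,x,a)}.$$

**Theorem 3.** *Under Assumption 3, let $0<\beta_c\le1$, $\ell\ge100\beta_c^{-3}$ and $\lambda=\beta_c^{3/2}$. At every point with $\|\nabla F_{\rm lin}\|\le\lambda$ and $\nabla^2F_{\rm lin}\preceq\lambda I$,*
$$\mathbb E\,\mathrm{TV}\big(\pi_a(\cdot\mid x,m),\pi^\circ(\cdot\mid\theta,x)\big)^2\le280R\sqrt{\beta_c}.$$

For small $\beta_c$, the actor therefore behaves almost as if it saw the critic's observation.

> **Algorithm 2 (Practical joint training).**
> 1. Start at $W=V=0$.
> 2. After each episode, let each agent take a REINFORCE step on $F_{\rm lin}$ and add its own Gaussian noise. The actor's weights pass through a smooth clip (Appendix C.4).
> 3. Return the iterate $\hat\pi$ whose decoded value is highest on validation episodes.

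Apart from the feedback, the agents share only a scalar reward. Let $\mathcal J_N^\circ$ be the value of an actor that sees $(\theta,x)$ and picks the truly best of $N$ reference answers. Let $\Lambda=\log(1/\min\pi_a^{\rm ref})$.

**Theorem 4.** *Let Assumption 3 hold, and let observed rewards lie in $[0,1]$ with mean $r$. For any $N$ and $\varepsilon,\delta\in(0,1)$, Algorithm 2 can be tuned so that, with probability at least $1-\delta$,*
$$\mathcal J(\hat\pi^N)\ge\mathcal J_N^\circ-\varepsilon.$$
*It uses $\ell=\mathrm{poly}(R,N,1/\varepsilon)$ tokens and $\mathrm{poly}(d,R,N,\Lambda,1/\varepsilon,\log(1/\delta))$ episodes. Its running time is polynomial in these quantities and $|\mathcal A|$.*

Take one-hot features, a uniform reference and $N=\lceil|\mathcal A|\log(1/\varepsilon)\rceil$. In every finite common-payoff signaling game with this wide channel, the agents then come within $2\varepsilon$ of $\mathbb E\max_ar$ in polynomial time.

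### 3.4 Multi-Turn Refinement

As in PSDP (Bagnell et al., 2003), we train the turns in reverse order. Turn $h$ is the one-turn task with $p=d_h^{\pi^{\rm ref}}$ and $r=Q_h^{\hat\pi}$. Here $\hat\pi$ consists of the trained turns, each decoded by best-of-$N$.

**Theorem 5.** *Let $\pi^\star$ be a Markov comparator with $d_h^{\pi^\star}\le C_{\mathcal S}\,d_h^{\pi^{\rm ref}}$ for all $h$.*

*(a) Suppose $x_h$ is a function of $\theta_h$, the comparator uses a one-way $K$-protocol at each turn, and Assumptions 1 and 2 hold. If each turn is trained to any stable point, then*
$$\mathcal J(\pi^\star)-\mathcal J(\hat\pi)\le H\Big(e^{-N/C_{\mathcal A}}+\sqrt{2KC_{\mathcal S}\beta_a\beta_ce^{1/\beta_a}(C_{\mathcal A}+N)}\Big).$$

*(b) Suppose instead that the $Q$-functions of all Markov policies satisfy Assumption 3. The comparator may see the whole state, provided $\pi^\star(a\mid s)\le C_{\mathcal A}\pi_a^{\rm ref}(a\mid x)$. Then Algorithm 2, run at each turn, gives $\mathcal J(\pi^\star)-\mathcal J(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(H,d,R,C_{\mathcal S},C_{\mathcal A},\Lambda,1/\varepsilon,\log(1/\delta))$ episodes.*

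## 4 Ablation Study and Discussion

We now drop the conditions of Theorem 1 one at a time. All references in this section are uniform.

**Equal vs. Unequal KL Coefficients.** In the *parity task*, $\theta$ is uniform on $\mathbb F_2^b$ and $x$ is independent and uniform on $\mathbb F_2^b\setminus\{0\}$. Let $\chi=(-1)^{\theta\cdot x}$. The answers $(0,1)$ earn $(0,\frac13)$ if $\chi=1$ and $(1,0)$ if $\chi=-1$. Sending $\theta$ gives value $2/3$. Without information, no actor exceeds $1/2$.

**Proposition 6.** *If $2^b\beta_a\beta_ce^{1/(3\beta_a)}\ge1$, then for every $\mathcal M$ the parity task has a strict local maximum of $F$ with uninformative feedback. For $b=3$, this happens whenever $\beta_c\ge\beta_a$.*

So long feedback alone is not enough. The runs reported by Yuan and Xie all have $\beta_c\ge\beta_a$, though we do not claim that this explains their need for a warm start.

**Short vs. Long Feedback.** In the *naming task*, $\theta$ is uniform on $\{1,2,3\}$, the actor sees only $m$, and $r=\mathbb I[a=\theta]$. Three messages suffice for value one.

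**Proposition 7.** *Let $\mu=1/(\beta_c\max\{1,\beta_a\})$. Suppose $2\le|\mathcal M|\le e^{0.03\mu}$ and $e^{-0.03\mu}<\min\{1,\beta_a\}/400$. Then the naming task has a local maximum of $F$ whose critic limits every actor to value at most $5/6$.*

Escaping silence forces $\beta_c$ to be small, and a small $\beta_c$ forces the feedback to be long.

**Theorem 8.** *Let $b\ge10$ and $2\le|\mathcal M|\le\exp(2^b/200)$. For every $\beta_a,\beta_c>0$, the parity task or the naming task has a local maximum of $F$ whose critic leaves every actor at least $1/6$ below a one-way $b$-bit protocol.*

Both tasks have $C_{\mathcal A}\le3$. Fix an error below $1/6$, and choose the coefficients before seeing the task. By Theorems 1 and 8, making all local maxima compete with one-way $b$-bit protocols at this coverage takes $\Theta(2^b)$ bits. A channel that can merely express a good protocol is thus exponentially too short to exclude bad local maxima.

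**One Critic vs. Two.** The guarantee fails if the information is split between two critics.

**Proposition 9.** *Let two critics see independent uniform signs $\theta_1,\theta_2$ and send separate messages. Let $r=\mathbb I[a=\theta_1\theta_2]$ for $a\in\{\pm1\}$. For all feedback spaces and positive KL coefficients, the reference is a strict local maximum, with value $1/2$.*

One bit from each critic would give value one.

## 5 Conclusion and Future Research Direction

For one actor and one critic with unrestricted policies, long feedback and light regularization of the critic make every local optimum compete with short, covered protocols. Neither condition can be dropped.

Several limits remain. Theorem 2 has no rate. Theorem 4 has large exponents and needs bilinear rewards and a modified objective. Nothing here makes the learned feedback readable by people. The main open problem is whether gradient training of a polynomial-size model can attain the guarantee of Theorem 1, with its feedback length, for arbitrary rewards.

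## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Ananthakrishnan, Bedaywi, Jordan, Russell, Haghtalab (2026). Provably optimal learning algorithms for assistance games. arXiv:2607.08012.
- Argiento, Pemantle, Skyrms, Volkov (2009). Learning to signal: analysis of a micro-level reinforcement model. *Stoch. Proc. Appl.*
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NeurIPS.*
- Bedaywi, Emmons, Haghtalab, Russell (2026). Computationally efficient collaborative communication via regularity-based coarsening. Preprint, cited from memory.
- Blume, Kim, Sobel (1993). Evolutionary stability in games of communication. *Games Econ. Behav.*
- Burer, Monteiro (2005). Local minima and convergence in low-rank semidefinite programming. *Math. Program.*
- Calvano, Possnig, Tolvanen (2026). The algorithmic advantage: how reinforcement learning generates rich communication. arXiv:2602.12035.
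- Frieze, Kannan (1999). Quick approximation to matrices and applications. *Combinatorica.*
- Haeffele, Vidal (2017). Global optimality in neural network training. *CVPR.*
- Hu, Skyrms, Tarrès (2011). Reinforcement learning in signaling game. Preprint.
- Jin, Netrapalli, Ge, Kakade, Jordan (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM.*
- Jin, Zhang, Balakrishnan, Wainwright, Jordan (2016). Local maxima in the likelihood of Gaussian mixture models. *NeurIPS.*
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML.*
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Leonardos, Overman, Panageas, Piliouras (2022). Global convergence of multi-agent policy gradient in Markov potential games. *ICLR.*
- Liu, You, Zhang (2026). Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664.
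- Pawlowitsch (2008). Why evolution does not always lead to an optimal signaling system. *Games Econ. Behav.*
- Rose, Gurewitz, Fox (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*
- Shub (1987). *Global Stability of Dynamical Systems.* Springer.
- Yuan, Xie (2025). Reinforce LLM reasoning through multi-agent reflection. *ICML*; arXiv:2506.08379.
- Yuan, Xie (2026). Breaking the capability ceiling of LLM post-training by reintroducing Markov states. arXiv:2603.19987.

# Appendix

## A Related Work

**Multi-Agent Reflection.** Yuan and Xie (2025) prove a single-policy coverage guarantee when both agents see the state, and Yuan and Xie (2026) study the benefit of Markov states. Theorem 5 gives a guarantee of the first kind when the actor must learn about the state through feedback.

**Learning to Signal.** Urn reinforcement finds an optimal code in the basic two-state game (Argiento et al., 2009). In larger games, urn and replicator dynamics can reach inefficient codes (Hu et al., 2011; Pawlowitsch, 2008). The idea that spare messages undermine inefficient equilibria comes from evolutionary game theory (Blume et al., 1993). Calvano et al. (2026) study a sender trained by Q-learning. We know of no earlier guarantee for all stable points of joint training in arbitrary common-payoff signaling games.

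**Designed Protocols.** Ananthakrishnan et al. (2026) build learning algorithms for assistance games, and note that analyses of standard dynamics do not guarantee an optimal equilibrium. Liu et al. (2026) study learning to communicate under special information structures.

The closest work, as we recall it, is Bedaywi et al. (2026). They use weak regularity (Frieze and Kannan, 1999) to construct a protocol of $2^{O(b)}/\varepsilon^2$ bits that competes with all $b$-bit protocols. They also prove a computational hardness result for much shorter protocols. That benchmark is therefore not new. Our results show when the local optima of ordinary training meet it, and our lower bound concerns those optima and is unconditional.

**Optimization Landscapes.** Lemma 11 is a relative of the cluster-splitting criterion in deterministic annealing (Rose et al., 1990). Its use on rectangles follows the discrepancy method of communication complexity. Proposition 7 adapts a configuration known for Gaussian mixtures (Jin et al., 2016). Theorem 2 follows the saddle-avoidance method of Lee et al. (2019). Theorem 3 carries the spare-unit argument of Burer and Monteiro (2005) and Haeffele and Vidal (2017) over to sampled tokens and a nonconcave policy objective.

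## B Additional Notation and Cited Results

Let $\Phi(z)=\max_{\pi_c}F(\pi_c,\pi_a[z])$. The maximizer is $\pi_c[z]$, and $\Phi$ is real analytic. We use the following results.

**Fact 1** (Absil et al., 2005). Let $\Phi$ be real analytic and $(z_k)$ bounded. Suppose $\Phi(z_{k+1})-\Phi(z_k)\ge c\|\nabla\Phi(z_k)\|\|z_{k+1}-z_k\|$ for some $c>0$. Suppose also that $\Phi(z_{k+1})=\Phi(z_k)$ forces $z_{k+1}=z_k$. Then $z_k$ converges.

**Fact 2** (center-stable manifold theorem; Shub, 1987, Theorem III.7). Let $T$ be a $C^1$ local diffeomorphism at a fixed point where $DT$ has an eigenvalue of modulus above one. Then, for some neighborhood of that point, the points whose forward orbits stay in it form a null set.

**Fact 3** (Jin et al., 2021). Let $f:\mathbb R^n\to\mathbb R$ have $L$-Lipschitz gradient and Hessian, with $\sup f-f(0)\le1$. Suppose gradient estimates are unbiased, with error at most $L$. Run stochastic gradient ascent from $0$ with suitable step size and added isotropic Gaussian noise. With probability at least $1-\delta$, it visits a point with $\|\nabla f\|\le\lambda$ and $\nabla^2f\preceq\lambda I$ within $\mathrm{poly}(n,L,1/\lambda,\log(1/\delta))$ steps.

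We also use the Bretagnolle–Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$.

## C Theoretical Proofs

The three supporting lemmas are proved in C.7.

### C.1 Proof of Theorem 1

**Lemma 10.** *Let $\tilde\pi$ be the law of the best of $N$ draws from $\pi^{\rm ref}$ under a score $g\in[0,1]$. Then $\tilde\pi\le N\pi^{\rm ref}$. If $\pi^\star\le C\pi^{\rm ref}$, then $\langle\pi^\star-\tilde\pi,g\rangle\le e^{-N/C}$.*

**Lemma 11.** *Under Assumption 2, fix a stable point $\hat\pi$. For any $\xi(x,m,a)$ with $\sum_a\xi=0$, put $D(\theta,m)=\mathbb E_{x\mid\theta}\langle\xi,r-\bar r\rangle$. Then, with $m\sim\hat\pi_c$,*
$$\mathbb E\,D^2\le2\beta_a\beta_c\,\mathbb E\sum_a\xi^2/\hat\pi_a.$$

For later use, we bound the gap under a weight $w(\theta)\in[0,C]$ with $\mathbb Ew=1$. Theorem 1 is the case $w\equiv1$, $C=1$.

Let $\tilde\pi$ be the deployed actor: $\hat\pi_a$ for (2), and its best-of-$N$ version for (3). By (1), the latter ranks answers by $\bar r$. Put
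$$\xi_\tau(x,m,a)=h_\tau(x)\big(\pi^\star(a\mid x,\tau)-\tilde\pi(a\mid x,m)\big),$$
and let $D_\tau$ be the corresponding function in Lemma 11. Since $\sum_\tau f_\tau h_\tau=1$, and $m$ is independent of $x$ given $\theta$, the weighted gap is
$$\sum_\tau\mathbb E[wf_\tau\langle\xi_\tau,r\rangle]=\underbrace{\sum_\tau\mathbb E[wf_\tau\langle\xi_\tau,\bar r\rangle]}_{\rm(I)}+\underbrace{\sum_\tau\mathbb E[wf_\tau D_\tau]}_{\rm(II)}.$$

*Term I.* The policy $\hat\pi_a$ maximizes $\langle\cdot,\bar r\rangle-\beta_a\mathrm{KL}(\cdot\|\pi_a^{\rm ref})$. Hence $\langle\pi^\star-\hat\pi_a,\bar r\rangle\le\beta_a\log C_{\mathcal A}$ pointwise. For best-of-$N$, Lemma 10 gives $e^{-N/C_{\mathcal A}}$ instead. The weights $wf_\tau h_\tau$ have total mass one, so term I obeys the same bounds.

*Term II.* Equation (1) gives $\hat\pi_a\ge e^{-1/\beta_a}\pi_a^{\rm ref}$. Therefore
$$\sum_a\xi_\tau^2/\hat\pi_a\le e^{1/\beta_a}C'.$$
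For (2) we may take $C'=C_{\mathcal A}$, since the sum is at most $\sum_a(\pi^\star)^2/\hat\pi_a$. For (3) we may take $C'=C_{\mathcal A}+N$, since $\xi_\tau^2\le(\pi^\star)^2+\tilde\pi^2$. By Cauchy–Schwarz and Lemma 11,
$${\rm(II)}\le\sqrt{2\beta_a\beta_ce^{1/\beta_a}C'}\ \sum_\tau\sqrt{\mathbb E[w^2f_\tau^2]}.$$
Since $\mathbb Ew^2\le C$, the last sum is at most $K\sqrt C$. For a one-way protocol, $\sum_\tau f_\tau^2\le1$, so it is at most $\sqrt{KC}$. ∎

### C.2 Proof of Theorem 2

Adding a function of $(x,m)$ to $z$ changes neither policy. We therefore project all scores onto the subspace $\sum_az=0$. There the update is an analytic map $T(z)=(z+\bar r)/2$. Its orbits are bounded because $\bar r$ is bounded.

*Convergence.* With the critic fixed at $\pi_c[z]$, the derivative of $F$ at actor scores $z'$ in direction $\xi$ is
$$\beta_a^{-1}\,\mathbb E\,\mathrm{Cov}_{\pi_a[z']}(\xi,\bar r-z').\tag{4}$$
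Let $B(z)$ be the matrix of the form $\beta_a^{-1}\mathbb E\,\mathrm{Cov}_{\pi_a[z]}(\cdot,\cdot)$. It is continuous and positive definite on the subspace. The envelope theorem gives
$$T(z)=z+\tfrac12B(z)^{-1}\nabla\Phi(z).$$
Integrating (4) along the step,
$$\Phi(Tz)-\Phi(z)\ge\frac1{\beta_a}\int_0^{1/2}(1-t)\,\mathbb E\,\mathrm{Var}_{\pi_a[z+t(\bar r-z)]}(\bar r-z)\,dt.$$
On a bounded set, the right side is at least $c\|Tz-z\|^2$, and $\|\nabla\Phi(z)\|\le c'\|Tz-z\|$. By Fact 1, every orbit converges. Its limit is a fixed point.

*Avoiding saddles.* At a fixed point, $DT=I+\frac12B^{-1}\nabla^2\Phi$. The function $F(\pi_c[z],\pi_a[\cdot])$ lies below $\Phi$, touches it at $z$, and has Hessian $-B$ there by (4). Thus $\nabla^2\Phi\succeq-B$, and all eigenvalues of $DT$ are real and at least $1/2$.

In particular, the analytic function $\det DT$ is not identically zero. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets are null.

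If $\nabla^2\Phi$ has a positive eigenvalue at a fixed point, then $DT$ has an eigenvalue above one. Cover all such fixed points by countably many neighborhoods from Fact 2. An orbit converging to one of them eventually lies in one of the corresponding null sets. The initial points of these orbits therefore form a null set.

At every other fixed point, $\nabla^2\Phi\preceq0$. Since $F\le\Phi$ with equality at $(\pi_c[z],\pi_a[z])$, this pair is stable. ∎

### C.3 Proof of Theorem 3

For fixed $(\theta,x)$, regard $u$ as a function of the score vector $z$. Write $u'[\xi]$ and $u''[\xi]$ for its first and second derivatives in direction $\xi$. Put $s^2=\mathrm{Var}_{\pi_a}(r-z)$.

**Lemma 12.** *For all $z$ and $\xi$:*

1. $|u'[\xi]|\le(2+s)\|\xi\|_\infty$ *and* $|u'[r]|\le1+s/2$.
2. $u''[\xi]\ge-(6+2s)\|\xi\|_\infty^2$.
3. $u'[r-z]\ge s^2+\Omega$.
4. $\mathrm{TV}(\pi_a,\pi^\circ)^2\le28(s^2+\Omega)$.

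Let $S=\mathbb E[s^2+\Omega]$ and $\Gamma=\mathbb E\,u'[r]$. By part 4, it suffices to show $S\le10R\sqrt{\beta_c}$.

*Step 1: the actor almost ignores some token.* The derivative of $F_{\rm lin}$ in direction $V$ is $\mathbb E\,u'[z]-\|V\|^2$, and it is at least $-\lambda\|V\|$. With part 3, this gives
$$S+\tfrac12\|V\|^2\le\Gamma+\tfrac12\lambda^2.\tag{5}$$
By part 1, the right side is at most $\frac32+\frac12\sqrt S$. Hence $\mathbb Es\le\sqrt S\le3/2$ and $\|V\|\le2$. So some token $j$ has
$$\|v_j\|\le2/\sqrt\ell\le\lambda/5.$$

*Step 2: the critic leaves that token almost unbiased.* Let $f=\tanh(w_j^\top\phi)$. Let $u^\pm$ be the values of $u$ with $m_j$ set to $\pm1$, and put $\Delta=(u^+-u^-)/2$. Averaging $u$ over $m_j$ gives $(u^++u^-)/2+f\Delta$.

Flipping $m_j$ moves $z$ by at most $2\|v_j\|\le1/2$ in sup norm. Along this segment, answer probabilities grow by a factor of at most $e$. So the standard deviation of $r-z$ stays below $\sqrt e\,s+\frac12$. By part 1,
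$$\mathbb E|\Delta|\le\|v_j\|\big(\tfrac52+\tfrac32\sqrt e\big)\le\lambda.$$
The gradient in $w_j$ is $\mathbb E[(1-f^2)\Delta\phi]-\beta_cw_j$, and its norm is at most $\lambda$. Therefore
$$|f|\le\|w_j\|\le2\lambda/\beta_c=2\sqrt{\beta_c}.$$

*Step 3: test the Hessian on that token.* Take a singular value decomposition $\Xi=\sum_i\sigma_ip_iq_i^\top$. Put $g_i=p_i^\top\phi$ and $\xi_i=q_i^\top\psi$. Restrict the Hessian to the plane in which $w_j$ moves along $p_i$ and $v_j$ moves along $q_i$. Its diagonal entries satisfy
$$\mathbb E[\tanh''(w_j^\top\phi)\,g_i^2\Delta]-\beta_c\ge-\lambda-\beta_c,\qquad \mathbb E\,u''[\xi_i]-1\ge-10.$$
By the score-function identity, its off-diagonal entry is
$$c_i=\mathbb E\big[g_i(m_j-f)\,m_j\,u'[\xi_i]\big]=\mathbb E\big[g_i(1-fm_j)\,u'[\xi_i]\big].$$
Since $\lambda I-\nabla^2F_{\rm lin}\succeq0$,
$$c_i^2\le(2\lambda+\beta_c)(\lambda+10)\le33\beta_c.$$

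Now $\sum_i\sigma_ig_i\xi_i=r$, so $\sum_i\sigma_ic_i=\Gamma-\mathbb E[fm_ju'[r]]$. Also $\mathbb E|u'[r]|\le7/4$. Hence
$$\Gamma\le R\sqrt{33\beta_c}+\tfrac72\sqrt{\beta_c}.$$
By (5), $S\le(\sqrt{33}R+4)\sqrt{\beta_c}\le10R\sqrt{\beta_c}$. ∎

### C.4 Proof of Theorem 4

*Decoding.* Put $t=\pi_a/\pi_a^{\rm ref}$ and $t^\circ=\pi^\circ/\pi_a^{\rm ref}\ge1/e$. Among draws $a_1,\dots,a_N$, let $\hat a$ maximize $t$ and let $a^\circ$ maximize $r$. Then
$$r(a^\circ)-r(\hat a)\le e\big(t^\circ(a^\circ)-t^\circ(\hat a)\big)\le e\sum_i|t(a_i)-t^\circ(a_i)|.$$
So $\mathcal J_N^\circ-\mathcal J(\pi^N)\le2eN\,\mathbb E\,\mathrm{TV}(\pi_a,\pi^\circ)$. Choose $\beta_c$ so that $2eN(280R\sqrt{\beta_c})^{1/2}=\varepsilon/2$, and take $\ell=\lceil100\beta_c^{-3}\rceil$. Every point covered by Theorem 3 then has error at most $\varepsilon/2$.

*Clipping.* We have $\mathbb E_{\pi_a}|\log t|\le\Lambda+1$. Formula (6) below then gives $|u'[\xi]|\le(2\Lambda+5)\|\xi\|_\infty$.

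Inside $u$, pass each coordinate of $V$ through a smooth clip. It equals the identity on $[-2\Lambda-7,2\Lambda+7]$, is bounded by $2\Lambda+8$, has slope in $[0,1]$, and has second and third derivatives of size $O(1)$. Leave the weight decay unclipped, and call the result $\tilde F$.

If $\|\nabla\tilde F\|\le\lambda$, the weight decay forces every coordinate of $V$ to have size at most $2\Lambda+6$. So $\tilde F=F_{\rm lin}$ near any such point.

*Optimization.* We have $\tilde F\le1$ and $\tilde F(0)\ge0$. The clipped scores are polynomially bounded. Derivatives of $u$ are polynomials in moments of bounded quantities, together with averages of $\omega',\omega''$, and $\omega''$ is Lipschitz. Derivatives in $W$ multiply these by polynomially bounded score factors. Thus $\tilde F$ has Lipschitz gradient and Hessian, with polynomial constants.

One episode with observed reward $\hat r$ gives unbiased estimates of the gradient of $\mathbb Eu$:
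$$(\hat r-\mathrm{KL}-\Omega)\,\nabla_W\log\pi_c(m\mid\theta),\qquad \hat r\,\nabla_V\log\pi_a(a\mid x,m)-\nabla_V(\mathrm{KL}+\Omega).$$
Both are polynomially bounded, and the weight decay is differentiated exactly. By Fact 3, with probability $1-\delta/2$, one of the first $n$ iterates satisfies the hypotheses of Theorem 3, for a polynomial $n$.

Finally, $O(\varepsilon^{-2}\log(2n/\delta))$ episodes per iterate estimate all decoded values within $\varepsilon/4$, with probability $1-\delta/2$. Selection then loses at most another $\varepsilon/2$. ∎

### C.5 Proof of Theorem 5

Averaging out the feedback turns each pair into a Markov policy. The performance difference lemma (Kakade and Langford, 2002) states that
$$\mathcal J(\pi^\star)-\mathcal J(\hat\pi)=\sum_h\mathbb E_{s\sim d_h^{\pi^\star}}\big\langle\pi^\star(\cdot\mid s)-\hat\pi(\cdot\mid s),\,Q_h^{\hat\pi}(s,\cdot)\big\rangle.$$

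(a) The ratio $w=d_h^{\pi^\star}/d_h^{\pi^{\rm ref}}$ is a function of $\theta$, has mean one, and is at most $C_{\mathcal S}$. Apply the weighted bound of C.1 to each summand.

(b) Let $G_h(s)\ge0$ be the value of the truly best of $N$ reference answers, minus the value of $\hat\pi$ at $s$. By Lemma 10, each summand is at most
$$e^{-N/C_{\mathcal A}}+C_{\mathcal S}\,\mathbb E_{d_h^{\pi^{\rm ref}}}G_h.$$
Take $N=\lceil C_{\mathcal A}\log(2H/\varepsilon)\rceil$. Rolling in with the reference and out with $\hat\pi$ supplies the episodes for Theorem 4. Apply it with accuracy $\varepsilon/(2HC_{\mathcal S})$ and failure probability $\delta/H$. ∎

### C.6 Proofs for Section 4

**Proof of Proposition 6.** Let the critic be uniform, and let $\pi_a(1\mid x,m)=q=1/(1+e^{1/(3\beta_a)})$. The reward of answer $1$ minus that of answer $0$ is $-\frac13+\frac23\chi$. Since $\mathbb E[\chi\mid x]=0$, this pair satisfies (1).

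Perturb the critic to $(1+tg(\theta,m))/|\mathcal M|$ and the actor to $q+t\xi(x,m)$. The second derivative of $F$ at $t=0$ is
$$\tfrac43\mathbb E[g\xi\chi]-\beta_c\mathbb Eg^2-\frac{\beta_a}{q(1-q)}\mathbb E\xi^2.$$
Orthogonality of characters gives $(\mathbb E[g\xi\chi])^2\le\mathbb Eg^2\,\mathbb E\xi^2/(2^b-1)$. So the Hessian is negative definite if
$$\frac4{9(2^b-1)}<\frac{\beta_a\beta_c}{q(1-q)}.$$
The left side is below $2^{-b}$, and $q(1-q)\le e^{-1/(3\beta_a)}$. This proves the first claim. The second follows from $\min_{\beta>0}\beta^2e^{1/(3\beta)}=e^2/36>1/5$. ∎

**Proof of Proposition 7.** Put $\bar\beta=\max\{1,\beta_a\}$, $\eta=\min\{1,\beta_a\}/200$ and $\zeta=e^{-0.03\mu}$. Then $2\zeta<\eta$.

Give message $1$ the center $(0,\frac12,\frac12)$ and every other message the center $(1,0,0)$. Let $\mathcal B$ be the closed box of scores within $\eta$ of these centers. Call $(\theta,m)$ *matched* if coordinate $\theta$ of the center of $m$ is positive.

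At the centers, matched pairs have $U\ge1/3$. Indeed, the actor is optimal for the center as a reward vector, the uniform actor earns $1/3$, and $\theta=2,3$ are symmetric. Unmatched pairs have
$$U\le\pi_a(\theta\mid m)\le\frac1{1+2e^{1/(2\beta_a)}}\le\frac13-\frac{0.1}{\bar\beta}.$$
For the last step, $t\mapsto\frac13-(1+2e^{t/2})^{-1}$ is increasing and concave on $t\ge0$, vanishes at $0$, and exceeds $0.1$ at $1$.

The derivative of $U$ in direction $\xi$ is $\mathrm{Cov}_{\pi_a}(\xi,r-z)/\beta_a$. On $\mathcal B$ its size is at most $2\|\xi\|_\infty/\beta_a$. So $U$ stays within $0.01/\bar\beta$ of its value at the centers. For every $z\in\mathcal B$, the critic $\pi_c[z]$ therefore satisfies:

- $\pi_c(m\mid\theta)\le e^{-0.08\mu}$ for unmatched pairs;
- $\pi_c(m\mid1)\ge e^{-0.02\mu}/|\mathcal M|\ge e^{-0.05\mu}$ for $m\ne1$;
- $\pi_c(1\mid\theta)\ge1-\zeta$ for $\theta=2,3$.

In this task $\bar r(m,\cdot)$ is the posterior of $\theta$. By the three bounds, it is within $2\zeta$ of the center of $m$. So $\bar r$ lies in the interior of $\mathcal B$.

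Let $z$ maximize $\Phi$ on $\mathcal B$. Its $\bar r$ is a best response to $\pi_c[z]$, so $\Phi(\bar r)\ge\Phi(z)$. Hence $\bar r$ is an interior maximizer, and it gives a local maximum of $F$. There, both $\theta=2$ and $\theta=3$ send message $1$ with probability at least $1-\zeta$. Every actor then errs with probability at least $(1-\zeta)/3\ge1/6$. ∎

**Proof of Theorem 8.** Let $K=2^b$. If Proposition 6 applies, we are done. Otherwise
$$\mu>K\min\{1,\beta_a\}e^{1/(3\beta_a)}\ge Kt/5,\qquad t=\max\{1,1/\beta_a\}.$$
Thus $0.03\mu>0.006Kt\ge\log|\mathcal M|$. Since $K\ge1024$, we also have $e^{0.03\mu}>e^{6t}>400t$. So Proposition 7 applies. ∎

**Proof of Proposition 9.** Let $1+g_i(\theta_i,m_i)$ be the ratio of critic $i$ to its reference. Let $\alpha(m_1,m_2)$ be the actor's mean answer. With expectations under the reference,
$$\mathcal J=\tfrac12+\tfrac12\mathbb E[\theta_1\theta_2(1+g_1)(1+g_2)\alpha]=\tfrac12+\tfrac12\mathbb E[\theta_1\theta_2\,g_1g_2\,\alpha].$$
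The gain is cubic in $(g_1,g_2,\alpha)$. The KL penalties have a positive definite quadratic leading term, which dominates near zero. ∎

### C.7 Proofs for Supporting Lemmas

**Proof of Lemma 10.** The first claim is a union bound. For the second, accept each draw with probability $\pi^\star/(C\pi^{\rm ref})$. No draw is accepted with probability at most $e^{-N/C}$. Otherwise the first accepted draw has law $\pi^\star$, and the best draw scores at least as much. ∎

**Proof of Lemma 11.** By (1), $\hat\pi_a/\pi_a^{\rm ref}\le e^{1/\beta_a}$, so $U\in[-1,1]$. Using (1) again and Assumption 2,
$$\hat\pi_c(m\mid\theta)\le e^{2/\beta_c}\pi_c^{\rm ref}(m\mid\theta)\le\tfrac12.$$

Fix $m$ and write $q(\theta)=\hat\pi_c(m\mid\theta)$. Move the actor to $\hat\pi_a+t\xi$ at this message only. For a function $g(\theta)$, move the critic to
$$\hat\pi_c(m'\mid\theta)\big(1+tg(\theta)(\mathbb I[m'=m]-q(\theta))\big).$$
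By (1), $\beta_a\log(\hat\pi_a/\pi_a^{\rm ref})$ differs from $\bar r$ by a term independent of $a$. So $U(\theta,m)$ has first derivative $D(\theta,m)$ and second derivative $-\beta_a\mathbb E_{x\mid\theta}\sum_a\xi^2/\hat\pi_a$. The critic's KL has second derivative $g^2q(1-q)$. Stability gives
$$0\ge F''(0)=\mathbb E_p\big[q(1-q)(2gD-\beta_cg^2)\big]-\beta_a\mathbb E_p\Big[q\sum_a\xi^2/\hat\pi_a\Big].$$
Take $g=D/\beta_c$, use $1-q\ge1/2$, and sum over $m$. ∎

**Proof of Lemma 12.** Put $y=r-z$, and let bars denote means under $\pi_a$. Since $u=\langle\pi_a,y\rangle+\log\langle\pi_a^{\rm ref},e^z\rangle-\Omega$, differentiation gives
$$u'[\xi]=\mathrm{Cov}_{\pi_a}(\xi,y)-\mathbb E_{\pi_a^{\rm ref}}[\omega'\cdot(\bar\xi-\xi)],\tag{6}$$
$$u''[\xi]=\mathbb E_{\pi_a}[(\xi-\bar\xi)^2(y-\bar y)]-\mathrm{Var}_{\pi_a}\xi-\mathbb E_{\pi_a^{\rm ref}}\big[\omega''\cdot(\bar\xi-\xi)^2+\omega'\,\mathrm{Var}_{\pi_a}\xi\big].$$
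Parts 1 and 2 follow from Cauchy–Schwarz, $|\xi-\bar\xi|\le2\|\xi\|_\infty$ and $\mathrm{Var}\,\xi\le\|\xi\|_\infty^2$. For the bound on $u'[r]$, use $u'[r]=u'[r-\frac12]$.

For part 3, $\log(\pi_a^{\rm ref}(a)/\pi_a(a))$ is convex in $z$, and $\omega$ is convex and nondecreasing. So $\Omega$ is convex. It vanishes at $z=r$, so its derivative in direction $r-z$ is at most $-\Omega$. Now apply (6) with $\xi=y$.

For part 4, let $Y=\log(\pi^\circ/\pi_a)$, which differs from $y$ by a constant. Let $k=\mathrm{KL}(\pi_a\|\pi^\circ)=-\bar Y$. Then
$$1-e^{-k}=\mathbb E_{\pi_a}\big[e^Y-e^{-k}-e^{-k}(Y+k)\big].$$
Where $Y\le4$, Taylor's theorem bounds the integrand by $e^4(Y+k)^2/2$. This part contributes at most $e^4s^2/2$.

Where $Y>4$, the integrand is at most $e^Y$, so this part contributes at most $\pi^\circ(Y>4)$. Since $\pi^\circ\le e\,\pi_a^{\rm ref}$, the argument of $\omega$ exceeds $2$ on this event. Hence
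$$\pi^\circ(Y>4)\le e\,\pi_a^{\rm ref}(Y>4)\le e\,\Omega.$$
So $1-e^{-k}\le28(s^2+\Omega)$, and the Bretagnolle–Huber inequality finishes the proof. ∎
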